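# Ordinal Motifs of Fixed Size: NP-Completeness and Two Dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal motifs describe a concept lattice through surjective scale-measures into small, familiar scales. Hirth, Horn, Stumme and Hanika showed that deciding the existence of such a map is NP-complete when the scale is part of the input. We prove that it is NP-complete for every *fixed* scale that is not *centered*, an explicit condition on its object concepts. This covers each nominal, interordinal, contranominal and crown scale with at least two objects. For fixed scales satisfying a second explicit condition, *tameness*, we give a polynomial algorithm. Scales that are centered but not tame remain unclassified in general. We obtain two complete dichotomies between P and NP-complete. One covers all hereditary families of scales. The other covers all fixed scales when one pre-image of each scale object is prescribed. Finally, the problem for surjective full scale-measures is equivalent to graph isomorphism for object-clarified input scales, and it is NP-complete once objects may be doubled.

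**Keywords:** Formal Concept Analysis, Scale-Measures, Closure Systems, Computational Complexity

## 1 Introduction

A large concept lattice becomes easier to read once familiar patterns are found in it. Hirth, Horn, Stumme and Hanika [8] call such patterns *ordinal motifs*. A motif is a scale, and it occurs in a data set if there is a surjective scale-measure from the data onto it. Their main theorem states that deciding this is NP-complete, both for arbitrary and for full scale-measures. A second paper [9] proves NP-hardness for the crown scale that has as many objects as the data.

In these results the motif grows with the data. An analyst, however, usually fixes a small motif in advance, and then the known reductions give no lower bound. For two-part partitions there are related hardness results on half-space separation [4, 13]. They concern closure systems given implicitly by a closure operator. Such systems may need exponentially large formal contexts, so the results do not carry over directly.

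We show that the difficulty is already present for fixed motifs, and even for the nominal scale with two objects. More generally, the problem is NP-complete for a fixed scale unless one can choose an object below each maximal object such that all non-empty suprema of the chosen object concepts are object concepts. We call scales admitting such a choice *centered*. On the positive side, we give a polynomial algorithm for each fixed scale in a subclass of the centered scales, which we call *tame*.

The two conditions do not exhaust all fixed scales, but they lead to complete classifications in two settings. First, suppose that one pre-image of every scale object is prescribed, so that a local motif has to be extended to a global one. This problem is in P for every fixed tame scale and NP-complete for every other fixed scale. Second, we determine the complexity of the original problem for every hereditary family of scales. We also locate the source of hardness for surjective full scale-measures.

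Our main reduction borrows two ideas from constraint satisfaction. Taking all functions of boundedly many variables as the elements of an instance follows Chen's work on surjective problems [3]. Recovering a solution from short lists of partial assignments is the idea of the combinatorial gap theorem of Barto and Kozik [1]. We prove the variant that we need. Apart from basic Formal Concept Analysis (FCA) and standard facts on NP-completeness [11] and graph isomorphism, the paper is self-contained.

## 2 Ordinal Motifs with a Fixed Scale

We first fix notation and translate scale-measures into labelings of attributes. We then introduce the two conditions on scales, the algorithm, and the contexts used for the hardness proofs. The main theorems follow in Section 2.5.

### 2.1 Formal Concept Analysis

Our notation follows Ganter and Wille [5]. All contexts $\mathbb K=(G,M,I)$ are finite and have at least one object. The *extents* are the sets $B'$ with $B\subseteq M$. They form the closure system $\operatorname{Ext}(\mathbb K)$. For $H\subseteq G$, the induced subcontext $\mathbb K[H,M]$ has the extents $E\cap H$ with $E\in\operatorname{Ext}(\mathbb K)$.

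We mostly work with the attributes that an object lacks. The *co-intent* of $g\in G$ is
$$\overline g:=M\setminus g'.$$
The *object order* is the preorder given by $g\le h$ iff $\overline g\subseteq\overline h$, or equivalently $g\in h''$. Objects with equal co-intents form a *class*. A context is *object-clarified* if all classes are singletons. An object is *maximal* if its co-intent is maximal among the co-intents.

### 2.2 Scale-Measures and Labelings

**Definition 2.1 (Scale-Measures [5, 8]).** Let $\mathbb K=(G,M,I)$ and $\mathbb S=(X,Q,J)$ be contexts. A map $\sigma:G\to X$ is a *scale-measure* if the pre-image of every extent of $\mathbb S$ is an extent of $\mathbb K$. It is *full* if every extent of $\mathbb K$ arises in this way. A *local* (full) scale-measure is a (full) scale-measure of some $\mathbb K[H,M]$.

**Problem 1 (Deciding Ordinal Motifs).** Given $\mathbb K$ and $\mathbb S$, decide the following.

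- **DSM:** Is there a surjective scale-measure from $\mathbb K$ to $\mathbb S$?
- **DfSM:** Is there a surjective full scale-measure from $\mathbb K$ to $\mathbb S$?
- **ESM:** Given also an injective map $a:X\to G$, is there a scale-measure $\sigma$ with $\sigma(a(x))=x$ for all $x\in X$?

The first two problems are those of [8]. The third asks for an extension of $a^{-1}$, and we call the objects $a(x)$ *anchors*. It is related to DSM as retraction is to surjective homomorphism [2]. We write $\mathrm{DSM}(\mathbb S)$, $\mathrm{DfSM}(\mathbb S)$ and $\mathrm{ESM}(\mathbb S)$ when the scale is fixed. All these problems are in NP, since (full) scale-measures can be verified in polynomial time [8].

For the scale $\mathbb S=(X,Q,J)$ we put
$$\mathcal U:=\{\overline x\mid x\in X\},\qquad k:=|Q|.$$
A *labeling* is a map $\tau:M\to\mathcal P(Q)$. For $B\subseteq M$ let $\tau(B):=\bigcup_{m\in B}\tau(m)$. The *value* of $g\in G$ is $\tau(\overline g)$, and $\tau$ is *valid* if all values belong to $\mathcal U$. The next lemma restates the description of scale-measures by conjunctions of attributes, cf. [7].

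**Lemma 2.2 (Labelings).** *A map $\sigma:G\to X$ is a scale-measure iff there is a labeling $\tau$ with $\overline{\sigma(g)}=\tau(\overline g)$ for all $g\in G$.*

*Proof.* Pre-images commute with intersections. Hence $\sigma$ is a scale-measure iff for each $q\in Q$ there is $B_q\subseteq M$ with $\sigma^{-1}(q')=B_q'$. Families $(B_q)_{q\in Q}$ correspond to labelings via $q\in\tau(m)\Leftrightarrow m\in B_q$. Under this correspondence $q\in\tau(\overline g)$ iff $g\notin B_q'$, while $q\in\overline{\sigma(g)}$ iff $g\notin\sigma^{-1}(q')$. ∎

### 2.3 Tame and Centered Scales

Our problems depend on $\mathbb S$ only through its extents. We therefore assume that the attributes of $\mathbb S$ are clarified and reduced. They are ordered by $p\le q$ iff $p'\subseteq q'$, and ${\downarrow}A$ denotes the down-set generated by $A\subseteq Q$. We use three facts.

- **(F1)** Every $U\in\mathcal U$ is a down-set.
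- **(F2)** For every $q\in Q$ we have ${\downarrow}q=\bigcap\{U\in\mathcal U\mid q\in U\}$.
- **(F3)** Every $q\in Q$ is a maximal element of some $U\in\mathcal U$.

The first two hold because $p\le q$ means that every object lacking $q$ lacks $p$. For the third, irreducibility of $q$ gives an object that lacks $q$ and has all attributes $p>q$.

**Definition 2.3 (Tame Scales).** An attribute $p\in Q$ is *rigid* if it is a maximal element of some $U\in\mathcal U$ with $U\setminus\{p\}\notin\mathcal U$. Let $P$ be the set of rigid attributes. The scale is *tame* if
$$U\ast V:=(U\cap V)\cup{\downarrow}\big((U\cup V)\cap P\big)$$
belongs to $\mathcal U$ for all $U,V\in\mathcal U$.

Tameness can be tested in time polynomial in the size of the scale.

**Lemma 2.4 (Removing Non-Rigid Attributes).** *If $U\in\mathcal U$ and $D$ is a down-set with $U\cap P\subseteq D\subseteq U$, then $D\in\mathcal U$.*

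*Proof.* If $D\ne U$, take a maximal element $q$ of $U\setminus D$. It is maximal in $U$, since $D$ is a down-set, and it is not rigid. Thus $U\setminus\{q\}\in\mathcal U$, and we conclude by induction on $|U\setminus D|$. ∎

In particular, $\mathbb S$ is tame if $\mathcal U$ is closed under binary unions, and also if $P=\emptyset$.

**Definition 2.5 (Centered Scales).** The scale is *centered* if there are sets $W_x\subseteq\overline x$, one for each maximal object $x$, such that $\bigcup_{x\in Z}W_x\in\mathcal U$ for every non-empty set $Z$ of maximal objects.

Unions of co-intents correspond to suprema of object concepts, so this is the condition from the introduction. Every tame scale is centered, with $W_x={\downarrow}(\overline x\cap P)$. Indeed, the sets ${\downarrow}(U\cap P)$ with $U\in\mathcal U$ lie in $\mathcal U$ by Lemma 2.4. They are closed under binary unions, because
$${\downarrow}(U\cap P)\cup{\downarrow}(V\cap P)={\downarrow}\big((U\ast V)\cap P\big).$$

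For a tame scale it suffices to guess boundedly many labels. The others are found by the usual propagation for constraints closed under a semilattice operation [10].

**Proposition 2.6 (Finding Scale-Measures into Tame Scales).** *For every fixed tame scale $\mathbb S$, both $\mathrm{ESM}(\mathbb S)$ and $\mathrm{DSM}(\mathbb S)$ are in P.*

*Proof.* It suffices to treat $\mathrm{ESM}(\mathbb S)$, since there are at most $|G|^{|X|}$ choices of anchors.

A *seed* is a labeling $\lambda$ by down-sets that has at most $k|X|$ non-empty labels and gives each anchor $a(x)$ the value $\overline x$. There are polynomially many seeds. For a seed $\lambda$ and a map $\rho:M\to\mathcal P(P)$ put
$$\tau_\rho(m):=\lambda(m)\cup{\downarrow}\rho(m).$$
Call $\rho$ *feasible* if $\tau_\rho$ is valid and
$$\rho(m)\subseteq\overline x\quad\text{whenever } m\in\overline{a(x)}.\tag{1}$$

If $\rho$ is feasible, then $\tau_\rho$ gives $a(x)$ the value $\overline x$, and Lemma 2.2 yields a solution.

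Conversely, let $\tau$ be a labeling of a solution. By (F1) we may replace each $\tau(m)$ by ${\downarrow}\tau(m)$ without changing any value. For every $x\in X$ and $q\in\overline x$, select $m\in\overline{a(x)}$ with $q\in\tau(m)$. Let $\lambda$ agree with $\tau$ on the selected attributes and be empty elsewhere. This is a seed. The map $\rho(m):=\tau(m)\cap P$ satisfies (1). Each $\tau_\rho(\overline g)$ is a down-set between $\tau(\overline g)\cap P$ and $\tau(\overline g)$, so $\rho$ is feasible by Lemma 2.4.

It remains to decide whether a given seed has a feasible map. For $g\in G$, let $\mathcal U_g$ consist of the members of $\mathcal U$ of the form $\lambda(\overline g)\cup{\downarrow}A$ with $A\subseteq P$. For $U,V\in\mathcal U_g$ we have $U\cup V=U\ast V$. By tameness, $\mathcal U_g$ is closed under binary unions.

Start with the pointwise largest $\rho$ satisfying (1). While some $g$ has $\tau_\rho(\overline g)\notin\mathcal U$, consider the members of $\mathcal U_g$ contained in $\tau_\rho(\overline g)$. If there are none, reject the seed. Otherwise let $W$ be their union, and replace $\rho(m)$ by $\rho(m)\cap W$ for all $m\in\overline g$.

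Every feasible $\rho_1$ stays pointwise below $\rho$, because $\tau_{\rho_1}(\overline g)$ is one of the members considered. Hence rejection is correct. Moreover, $W\in\mathcal U_g$ is a down-set with $\lambda(\overline g)\subseteq W\subsetneq\tau_\rho(\overline g)$, so some $\rho(m)$ shrinks. After at most $k|M|$ such steps we have rejected the seed or found a feasible map. ∎

### 2.4 Contexts of Partial Assignments

Let $\Phi$ be a Boolean formula in 3-CNF and let $t$ be a positive integer. By $\mathcal A$ we denote the set of partial truth assignments that are defined on at most $t$ variables and falsify no clause. Those with domain $R$ form the set $\mathcal A_R$. A family $\mathcal F\subseteq\mathcal A$ is *restriction-closed* if it contains all restrictions of its members. The following lemma is in the spirit of [1].

**Lemma 2.7 (Many or None).** *For all positive integers $k,N,r$ there is $t\ge r$ with the following property. Let $\Phi$ be unsatisfiable, let $R_0$ be a set of at most $r$ variables, and let at most $N$ restriction-closed families $\mathcal F\subseteq\mathcal A$ be given. Then there is a set $R\supseteq R_0$ of at most $t$ variables such that, for each given family, $\mathcal F\cap\mathcal A_R$ is empty or has at least $k$ elements.*

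*Proof.* Call a partial assignment $\alpha$ *$s$-extendable* in $\mathcal F$ if, for every set $T$ of at most $s$ variables, $\mathcal F$ contains an extension of $\alpha$ with domain $\operatorname{dom}\alpha\cup T$. Put $d(s):=3s+3$.

*Claim.* If $\alpha$ is $d(s)$-extendable, then there is a variable $v\notin\operatorname{dom}\alpha$ such that both extensions of $\alpha$ to $v$ are $s$-extendable.

Suppose not. Then each $v\notin\operatorname{dom}\alpha$ has a value $b_v$ and a set $T_v$ of at most $s$ variables such that no member of $\mathcal F$ with domain $\operatorname{dom}\alpha\cup\{v\}\cup T_v$ extends $\alpha\cup\{v\mapsto b_v\}$. Extend $\alpha$ to a total assignment by $v\mapsto1-b_v$. This assignment falsifies a clause. Let $T$ be the union of the sets $\{v\}\cup T_v$ over the variables $v\notin\operatorname{dom}\alpha$ of that clause. As $|T|\le d(s)$, some $\beta\in\mathcal F$ extends $\alpha$ to $\operatorname{dom}\alpha\cup T$. Since $\mathcal F$ is restriction-closed, $\beta(v)\neq b_v$ for each of these variables. Thus $\beta$ falsifies the clause, contrary to $\beta\in\mathcal A$. This proves the claim.

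Now define
$$s_0:=0,\qquad \ell_i:=r+N(s_i+k),\qquad s_{i+1}:=d^k(\ell_i),\qquad t:=\ell_N,$$
where $d^k$ is the $k$-fold iterate of $d$. The numbers $s_i$ increase. So for each family there is at most one $i$ such that the empty assignment is $s_i$-extendable but not $s_{i+1}$-extendable. Choose $i\in\{0,\dots,N\}$ for which this happens in no family. Each family $\mathcal F$ is then of one of two kinds.

1. The empty assignment is not $s_i$-extendable. Then $\mathcal F\cap\mathcal A_{T_{\mathcal F}}=\emptyset$ for some set $T_{\mathcal F}$ of at most $s_i$ variables.
2. The empty assignment is $s_{i+1}$-extendable. Apply the claim $k$ times, each time continuing with one of the two extensions. This gives at least $k$ pairwise contradictory $\ell_i$-extendable assignments. Their domains lie in a set $T_{\mathcal F}$ of $k$ variables.

Let $R$ be the union of $R_0$ and all $T_{\mathcal F}$. Then $|R|\le\ell_i\le t$. A family of the first kind misses $\mathcal A_R$, since it is restriction-closed. In a family of the second kind, the contradictory assignments extend to distinct members with domain $R$. ∎

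We now define a context $\mathbb K_\Phi$ with attribute set $\mathcal A\times Q$. For every set $R$ of at most $t$ variables and every map $f:\mathcal A_R\to X$, it has an object $g_{R,f}$ with co-intent
$$\overline{g_{R,f}}:=\big\{(\beta,q)\in\mathcal A\times Q\ \big|\ R\subseteq\operatorname{dom}\beta,\ q\in\overline{f(\beta|_R)}\big\}.\tag{2}$$
For $R=\emptyset$ this gives one object $a(x)$ for each $x\in X$, with co-intent $\mathcal A\times\overline x$. Each $R$ contributes at most $|X|^{2^t}$ objects. Hence $\mathbb K_\Phi$ can be computed in polynomial time when $\mathbb S$ and $t$ are fixed.

**Lemma 2.8 (Satisfying Assignments).** *Let $\eta$ satisfy $\Phi$. Put $\tau_\eta(\beta,q):=\{q\}$ if $\beta$ is a restriction of $\eta$, and $\tau_\eta(\beta,q):=\emptyset$ otherwise. Then $g_{R,f}$ has the value $\overline{f(\eta|_R)}$. In particular, $g_{R,f}\mapsto f(\eta|_R)$ is a scale-measure that maps each $a(x)$ to $x$.*

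*Proof.* A pair $(\beta,q)$ in (2) with non-empty label satisfies $\beta|_R=\eta|_R$, so $q\in\overline{f(\eta|_R)}$. Every such $q$ is contributed by $(\eta|_R,q)$. Now apply Lemma 2.2. ∎

### 2.5 Ordinal Motif Problems for a Fixed Scale

The difficulty with DSM is that a scale-measure may reach the objects of the scale anywhere in $\mathbb K_\Phi$, not only at the anchors. We overcome this by showing that the co-intent of a maximal object, if it is reached at all, is reached with a set $R$ whose size does not depend on $t$.

**Theorem 2.9 (Surjective Scale-Measures onto a Fixed Scale).** *Let $\mathbb S$ be a fixed scale. If $\mathbb S$ is not centered, then $\mathrm{DSM}(\mathbb S)$ is NP-complete. If $\mathbb S$ is tame, then $\mathrm{DSM}(\mathbb S)$ is in P.*

*Proof.* The second statement is Proposition 2.6. Let $\mathbb S$ be not centered, so that $k\geq1$. We reduce from 3-SAT. Take $t$ from Lemma 2.7 for $k$, $N:=k|X|$ and $r:=k^2|X|$. We show that $\Phi$ is satisfiable iff $\mathbb K_\Phi$ has a surjective scale-measure onto $\mathbb S$.

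**⇒** This is Lemma 2.8.

**⇐** Suppose that $\Phi$ is unsatisfiable and that $\sigma$ is a surjective scale-measure with labeling $\tau$. We derive that $\mathbb S$ is centered.

*Step 1: Maximal objects need few variables.* Let $x$ be maximal, say $x=\sigma(g_{T,f})$. For each $p\in\overline x$, choose $(\beta_p,q_p)\in\overline{g_{T,f}}$ with $p\in\tau(\beta_p,q_p)$. For any two distinct assignments among the $\beta_p|_T$, choose a variable on which they differ. These variables form a set $R_x\subseteq T$ with $|R_x|\le k^2$.

By this choice, there is a map $f_x:\mathcal A_{R_x}\to X$ with
$$f_x(\beta_p|_{R_x})=f(\beta_p|_T)\quad\text{for all }p\in\overline x.$$
The co-intent of $g_x:=g_{R_x,f_x}$ contains all pairs $(\beta_p,q_p)$. Its value is therefore a member of $\mathcal U$ containing $\overline x$. By maximality, $\tau(\overline{g_x})=\overline x$.

*Step 2: The sets $W_x$.* For maximal $x$ and $p\in Q$, let $\mathcal F_{x,p}$ consist of all restrictions of those $\beta$ for which there is $q$ with
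$$(\beta,q)\in\overline{g_x}\quad\text{and}\quad p\in\tau(\beta,q).$$
Apply Lemma 2.7 to these families and $R_0:=\bigcup_xR_x$. Let $R$ be the resulting set.

Define $\hat f_x:\mathcal A_R\to X$ by $\hat f_x(\gamma):=f_x(\gamma|_{R_x})$, and put $h_x:=g_{R,\hat f_x}$. By (2), the co-intent of $h_x$ consists of the pairs $(\beta,q)\in\overline{g_x}$ with $R\subseteq\operatorname{dom}\beta$. Consequently,
$$W_x:=\tau(\overline{h_x})=\{p\in Q\mid\mathcal F_{x,p}\cap\mathcal A_R\ne\emptyset\}\subseteq\overline x.$$
By the choice of $R$, we have $|\mathcal F_{x,p}\cap\mathcal A_R|\ge k$ for every $p\in W_x$.

*Step 3: Their unions are values.* Let $Z$ be a non-empty set of maximal objects and $W:=\bigcup_{x\in Z}W_x$. For each $p\in W$, choose $x_p\in Z$ with $p\in W_{x_p}$. Since $|W|\le k$, we can choose pairwise distinct assignments
$$\gamma_p\in\mathcal F_{x_p,p}\cap\mathcal A_R\qquad(p\in W).$$
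Fix $z\in Z$. Define $e:\mathcal A_R\to X$ by $e(\gamma_p):=\hat f_{x_p}(\gamma_p)$ for $p\in W$, and by $e(\gamma):=\hat f_z(\gamma)$ for all other $\gamma$.

The co-intent of $g_{R,e}$ lies in $\bigcup_{x\in Z}\overline{h_x}$, so its value is contained in $W$. Conversely, let $p\in W$. There is $(\beta,q)\in\overline{g_{x_p}}$ such that $\beta$ extends $\gamma_p$ and $p\in\tau(\beta,q)$. Then $q\in\overline{e(\gamma_p)}$, so this pair belongs to $\overline{g_{R,e}}$.

Thus the value of $g_{R,e}$ is $W$, and $W\in\mathcal U$. Hence $\mathbb S$ is centered, a contradiction. ∎

With anchors, a variant of the same construction reaches every scale that the algorithm does not cover.

**Theorem 2.10 (Dichotomy for Extending Ordinal Motifs).** *For every fixed scale $\mathbb S$, the problem $\mathrm{ESM}(\mathbb S)$ is in P if $\mathbb S$ is tame, and NP-complete otherwise. Hardness holds even if $a^{-1}$ is a local full scale-measure.*

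*Proof.* By Proposition 2.6 we may assume that $\mathbb S$ is not tame. Fix $y,z\in X$ whose co-intents $U=\overline y$ and $V=\overline z$ satisfy $U\ast V\notin\mathcal U$. For each $p\in P$, fix $U_p\in\mathcal U$ in which $p$ is maximal and for which $U_p\setminus\{p\}\notin\mathcal U$.

Take $t$ from Lemma 2.7 for $k$, $N:=k$ and $r:=1$. For every set $R$ of at most $t$ variables, we add the following objects to $\mathbb K_\Phi$.

- For each $p\in P$, an object $h_{R,p}$ with co-intent
$$\big(\mathcal A\times(U_p\setminus\{p\})\big)\cup\{(\beta,p)\mid\beta\in\mathcal A,\ R\subseteq\operatorname{dom}\beta\}.$$
- For each $f:\mathcal A_R\to\{y,z\}$, an object $n_{R,f}$ with co-intent
$$\overline{g_{R,f}}\cup\big(\mathcal A\times(U\cap V)\big).$$

The anchors are the objects $a(x)$. Since $a(x)$ has $(\beta,q)$ iff $x$ has $q$, the map $a^{-1}$ is a local full scale-measure. We show that $\Phi$ is satisfiable iff this map extends to a scale-measure of the enlarged context.

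**⇒** Let $\eta$ satisfy $\Phi$. Under $\tau_\eta$, the object $h_{R,p}$ has the value $U_p$, and $n_{R,f}$ has the value $U$ or $V$. Lemmas 2.8 and 2.2 give the extension.

**⇐** Let $\tau$ be a labeling of an extension. The attribute $(\beta,q)$ lies in $\overline{a(x)}$ whenever $q\in\overline x$. Hence (F2) gives
$$\tau(\beta,q)\subseteq{\downarrow}q.\tag{3}$$
Given $q\in Q$, use (F3) to choose $x$ such that $q$ is maximal in $\overline x$. Then $q\in\tau(\beta,p)$ for some $\beta$ and some $p\in\overline x$. By (3) and maximality, $p=q$. Together with (3), this shows that
$$\tau(\mathcal A\times D)=D\quad\text{for every down-set }D\subseteq Q.\tag{4}$$

For $p\in P$, let $\mathcal F_p$ consist of all restrictions of the assignments $\beta$ with $p\in\tau(\beta,p)$. By (3) and (4), the value of $h_{R,p}$ lies between the down-sets $U_p\setminus\{p\}$ and $U_p$. It belongs to $\mathcal U$, so it equals $U_p$. By (4), the element $p$ comes from the second part of the co-intent. Thus $\mathcal F_p\cap\mathcal A_R\ne\emptyset$ for every $R$ with $|R|\le t$.

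Suppose that $\Phi$ is unsatisfiable. Lemma 2.7 gives $R$ with $|\mathcal F_p\cap\mathcal A_R|\ge k$ for all $p\in P$. Choose pairwise distinct $\gamma_p\in\mathcal F_p\cap\mathcal A_R$ for $p\in(U\cup V)\cap P$. Then choose $f:\mathcal A_R\to\{y,z\}$ with $p\in\overline{f(\gamma_p)}$ for all these $p$.

Let $W\in\mathcal U$ be the value of $n_{R,f}$. It contains $(U\cup V)\cap P$ by the choice of $f$, and it contains $U\cap V$ by (4). By (3) it lies in $U\cup V$. As $W$ is a down-set, we obtain
$$W\cap P\subseteq U\ast V\subseteq W.$$
Lemma 2.4 now gives $U\ast V\in\mathcal U$, a contradiction. ∎

**Remark 2.11 (Anchors Matter).** Unless P = NP, tameness is not the dividing line for DSM. Consider the scale on $\{1,2,3\}$ with the extents $\emptyset$, $\{1\}$, $\{2\}$, $\{1,2\}$ and $\{1,2,3\}$. Here $\mathcal U=\{\{p\},\{q\},Q\}$ with $|Q|=3$. Both $p$ and $q$ are rigid, and $\{p\}\ast\{q\}=\{p,q\}\notin\mathcal U$. So ESM is NP-complete for this scale.

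DSM asks for an extent $E\ne G$ that is a disjoint union of non-empty extents $A$ and $B$. Take such an $E$ minimal. For all $g\in A$ and $h\in B$, the extent $\{g,h\}''\subseteq E$ is also split by $A$ and $B$, so it equals $E$. Choose an attribute $m$ with $A\subseteq m'$ and $E\not\subseteq m'$. Then $m'$ misses $B$, and $A=E\cap m'$. Trying all triples $(g,h,m)$ therefore solves DSM in polynomial time.

### 2.6 Full Scale-Measures

The reduction given for DfSM in [8] maps a pattern graph into a host graph, and this map need not be surjective. The next theorem supplies a proof for the surjective problem and shows the role of repeated objects.

**Theorem 2.12 (Surjective Full Scale-Measures).**

a) *For every fixed scale $\mathbb S$, the problem $\mathrm{DfSM}(\mathbb S)$ is in P.*

b) *For object-clarified input scales, DfSM is polynomially equivalent to graph isomorphism.*

c) *DfSM is NP-complete even if all classes of both contexts have at most two objects.*

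*Proof.* Under a full scale-measure, two objects lie in the same extents iff their images do. A surjective full scale-measure therefore induces a bijection $\pi$ from the classes of $\mathbb K$ to those of $\mathbb S$ such that

1. $\pi$ carries $\operatorname{Ext}(\mathbb K)$ onto $\operatorname{Ext}(\mathbb S)$, and
2. $|C|\ge|\pi(C)|$ for every class $C$.

Conversely, given such a bijection, mapping each $C$ onto $\pi(C)$ yields a surjective full scale-measure. Condition 1 holds iff $\pi$ matches the meet-irreducible extents of the two contexts. These can be selected from the attribute extents in polynomial time.

a) Compare the numbers of classes and, if they agree, try all bijections.

b) Condition 2 is void here. What remains is isomorphism of two explicitly given set systems, which reduces to graph isomorphism. For the converse we use the contexts of [8]. The objects are the vertices of a graph with at least three vertices, and the attribute extents are its edges, the singletons and $\emptyset$. Such a context is object-clarified, and its two-element extents are the edges. Hence condition 1 says that $\pi$ is a graph isomorphism.

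c) For a graph $\Gamma$ on $[n]=\{1,\dots,n\}$ with $n\ge3$, let $\mathbb L(\Gamma)$ have the attribute set $[n]$. Each two-element subset of $[n]$ is the intent of two objects if it is an edge, and of one object otherwise. There are no further objects. The meet-irreducible extents are the $n$ attribute extents. Thus, between two such contexts, the bijections satisfying condition 1 are exactly those induced by permutations of $[n]$. Let $\Delta$ be a cycle on $[n]$. For $\mathbb K=\mathbb L(\Gamma)$ and $\mathbb S=\mathbb L(\Delta)$, one of these bijections satisfies condition 2 iff $\Gamma$ has a Hamiltonian cycle. ∎

## 3 Hereditary Families of Ordinal Motifs

Motifs usually come in families, and hereditary families receive special attention in [8]. In this section we identify scales that have the same extents up to renaming objects. A family $\mathcal O$ is *hereditary* if, with each scale $(X,Q,J)$, it contains the subscales on all non-empty subsets of $X$. By $\mathrm{DSM}(\mathcal O)$ we denote DSM under the promise that the input scale belongs to $\mathcal O$.

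**Definition 3.1 (Thin Families).** A *chain scale* is a scale in which any two objects are comparable. A family is *thin* if there is a constant $c$ such that each member is a chain scale with at most $c$ classes, at most one of which has more than $c$ objects.

**Theorem 3.2 (Dichotomy for Hereditary Families).** *For every hereditary family $\mathcal O$, the problem $\mathrm{DSM}(\mathcal O)$ is in P if $\mathcal O$ is thin, and NP-complete otherwise.*

The last two cases of the hardness proof are variants of known results on uniquely restricted matchings [6] and on concepts of prescribed size [12]. We include direct reductions.

*Proof.* Let $\mathbb S$ be a chain scale with classes $X_1<\dots<X_\ell$. Its non-empty extents are the sets $X_1\cup\dots\cup X_i$. If $\emptyset$ is an extent of $\mathbb S$, it must be one of $\mathbb K$, which is easy to test. Subject to this, a surjective scale-measure exists iff $\mathbb K$ has extents $E_1,\dots,E_\ell$ with
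$$E_0:=\emptyset\subseteq E_1\subseteq\dots\subseteq E_\ell=G,\qquad|E_i\setminus E_{i-1}|\ge|X_i|.\tag{5}$$

**Algorithm:** Let $\mathcal O$ be thin, and choose $j$ with $|X_i|\le c$ for all $i\ne j$. Given a chain (5), select $|X_i|$ objects from each level $E_i\setminus E_{i-1}$ with $i\ne j$. For each selected object $g$ of a level $i>j$, choose an attribute $m_g$ with $E_{i-1}\subseteq m_g'$ and $g\notin m_g'$.

For $1\le i<j$, replace $E_i$ by the closure of the selected objects of levels at most $i$. For $i\ge j$, replace $E_i$ by the intersection of the $m_g'$ over the selected objects of levels greater than $i$. The former extents can only shrink and the latter can only grow. The result is again a chain, every selected object keeps its level, and level $j$ loses no object. So (5) still holds.

Each extent of the new chain is generated by at most $c^2$ objects or by at most $c^2$ attributes. Since $\ell\le c$, all such chains can be tried in polynomial time.

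**Hardness:** If $\mathcal O$ is not thin, one of three cases occurs.

a) *Some member has two incomparable objects.* The subscale on these objects is the two-object nominal scale. It is not centered, so Theorem 2.9 applies.

b) *All members are chain scales, with unboundedly many classes.* Delete the least class of a sufficiently long member, and keep one object from each of $\ell$ other classes. Thus $\mathcal O$ contains, for every $\ell$, the chain scale with $\ell$ singleton classes in which $\emptyset$ is an extent.

We reduce from Independent Set. Given a graph $\Gamma$ and $j\geq1$, put $b:=|V_\Gamma|+1$, $\ell:=bj$ and $G:=M:=V_\Gamma\times[b]$. The attribute $(v,i)$ is lacked exactly by the object $(v,i)$ and by all objects whose first entry is adjacent to $v$. Then $M'=\emptyset$.

A chain (5) exists iff there are attributes $m_1,\dots,m_\ell$ with
$$G\supsetneq\{m_1\}'\supsetneq\dots\supsetneq\{m_1,\dots,m_\ell\}'.$$
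Indeed, the first $\ell$ of these sets form such a chain. Conversely, given (5), choose for $i=\ell,\dots,1$ an attribute whose extent contains $E_{i-1}$ but not $E_i$.

The attributes belonging to an independent set of size $j$ form such a sequence of length $bj$. Conversely, the vertices occurring at least twice in a sequence are independent. To see this, let $v$ and $w$ be adjacent, with $v$ occurring first. The first occurrences of $v$ and $w$ remove all objects that lack any attribute $(w,i)$, so $w$ cannot occur again. If there is no independent set of size $j$, every sequence thus has length at most $b(j-1)+|V_\Gamma|<bj$.

c) *All members are chain scales, and for every $c$ some member has two classes with more than $c$ objects.* By heredity, $\mathcal O$ contains the two-class chain scales with all class sizes, in at least one of the two versions with or without the extent $\emptyset$. Fix such a version.

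We reduce from Vertex Cover. Given $\Gamma$ and $1\le j<|V_\Gamma|$, put $b:=|E_\Gamma|+1$, $G:=E_\Gamma\cup(V_\Gamma\times[b])$ and $M:=V_\Gamma$. An edge lacks exactly its endpoints, and $(v,i)$ lacks exactly $v$. Again $M'=\emptyset$. Take the scale with
$$|X_2|=bj+|E_\Gamma|,\qquad|X_1|=|G|-|X_2|.$$
Then (5) asks for $B\subseteq M$ with $|G\setminus B'|=bj+|E_\Gamma|$. The left side is $b|B|$ plus the number of edges meeting $B$. Equality therefore holds iff $B$ is a vertex cover of size $j$. ∎

## 4 Applying the Results to Standard Scales

For many scales the complexity can be read off the *comparability graph*, in which two objects are adjacent if they are comparable.

**Corollary 4.1 (Disconnected Scales).** *Let $\mathbb S$ be a fixed scale whose comparability graph is disconnected or has radius at least four. Then $\mathrm{DSM}(\mathbb S)$ and $\mathrm{ESM}(\mathbb S)$ are NP-complete.*

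*Proof.* Suppose that $\mathbb S$ is centered. Choose objects $w_x$ with co-intents $W_x$, and an object $z$ with co-intent $\bigcup_xW_x$. Every object $y$ satisfies $y\le x\ge w_x\le z$ for some maximal $x$. So the graph is connected with radius at most three, contrary to the assumption. Hence $\mathbb S$ is neither centered nor tame, and Theorems 2.9 and 2.10 apply. ∎

The standard scales used in [8] are the nominal scale $([n],[n],=)$, the ordinal scale $([n],[n],\le)$, the interordinal scale $([n],[n],\le)\mid([n],[n],\ge)$, the contranominal scale $([n],[n],\ne)$ and the crown scale. In the last of these, object $i$ has the attributes $i$ and $i+1$ modulo $n$.

The co-intents of an ordinal scale form a chain, so it is tame. In the other four scales distinct objects are incomparable, so Corollary 4.1 applies. This gives Table 1. For ordinal scales of growing size we use case b) in the proof of Theorem 3.2. That reduction works whether or not $\emptyset$ is an extent of the scale.

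**Table 1.** Complexity for the standard scales with $n\ge2$ objects ($n\ge3$ for crowns). NPC stands for NP-complete.

| | nominal | ordinal | interordinal | contranominal | crown |
|---|---|---|---|---|---|
| DSM, each fixed $n$ | NPC | P | NPC | NPC | NPC |
| ESM, each fixed $n$ | NPC | P | NPC | NPC | NPC |
| DSM, $n$ in the input | NPC | NPC | NPC | NPC | NPC |

Hardness is also typical beyond the standard scales. In a uniformly random scale with $n$ objects and $n$ attributes, some two distinct objects are comparable with probability at most $n^2(3/4)^n$. Thus the proportion of these scales covered by Corollary 4.1 tends to one. The smallest scales can be classified completely.

**Corollary 4.2 (Scales with at Most Three Objects).** *Let $\mathbb S$ have at most three objects. Then $\mathrm{DSM}(\mathbb S)$ is in P if the comparability graph is connected, and NP-complete otherwise.*

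*Proof.* The disconnected case is Corollary 4.1, and chain scales are tame. In the remaining cases, an object $x$ lies above both or below both of two incomparable objects $y,z$.

Let $x$ lie above them. If $\{y,z\}$ is an extent, we have the scale of Remark 2.11. Otherwise $\overline x=\overline y\cup\overline z$, so $\mathcal U$ is closed under binary unions and $\mathbb S$ is tame.

Let $x$ lie below them. The irreducible attribute extents are $\{x,y\}$, $\{x,z\}$ and possibly $\emptyset$. Only an attribute with empty extent can be rigid, and it lies in every co-intent. Hence $U\ast V=U\cap V\in\mathcal U$ for all $U,V\in\mathcal U$, and $\mathbb S$ is tame. ∎

## 5 Discussion and Conclusion

The NP-completeness of finding ordinal motifs does not depend on large motifs. For surjective scale-measures it holds for every fixed scale that is not centered, and thus for every non-ordinal scale in Table 1. This supports the use of local motifs proposed in [8]. For a fixed scale, these can be detected in polynomial time by trying one pre-image per object. Deciding whether such a choice extends to the whole data set is again NP-complete, unless the scale is tame.

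We have not obtained a dichotomy for $\mathrm{DSM}(\mathbb S)$ over all fixed scales. The open cases are centered but not tame, and they have at least four objects. Remark 2.11 shows that the freedom to choose the pre-images can help an algorithm, so a classification has to take it into account. A natural next case is that of scales with a greatest object, all of which are centered.

Finally, the constant $t$ of Lemma 2.7 grows quickly with the scale, so our reductions give little information about exact running times. Likewise, the degree of the polynomial in Proposition 2.6 depends on the scale. Smaller reductions for the standard scales and faster algorithms for tame scales are left for future work.
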